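\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}[1]{\mathbb{P}\left\{{#1}\right\}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\Ch}{\widehat{C}_n}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bw}{\mathbf{w}}

\title{\textbf{Split conformal prediction for time series:\\ coverage from a single count}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much coverage can split conformal prediction lose when it is calibrated on a time series? Barber and Pananjady showed that, with $m$ scores from a pretrained predictor, the loss is at most $\tau/m$ plus the average switch coefficient at lag $\tau$. Their proof tracks how empirical quantiles move as scores are deleted and then restored. We give a simpler proof of the same theorem, with the same constants and no added assumptions. It compares no quantiles and never restores a deleted score: we define one random set of indices, bound its size by looking at its lowest-scoring member, and take an expectation. Their theorems on overcoverage and on trained score functions follow by substitution into the resulting inequality. We also obtain a short proof of their guarantee for trained scores under $\beta$-mixing, with one of the mixing terms halved.
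\end{abstract}

\section{Introduction}

A forecast is more useful when it comes with a reliable margin of error. Split conformal prediction \citep{papadopoulos2002,vovk2005} supplies one for any forecasting model, by reading it off the model's errors on held-out data. The classical justification takes a few lines. Among $m$ scores, at most $\alpha m$ can rank in the top $\alpha m$, and under exchangeability the test score is no more likely to do so than any other.

Time series are rarely exchangeable, but \citet{barber2026} proved that the method remains nearly valid whenever certain \emph{switch coefficients} of the scores are small. The aim of this paper is to give their theorem a proof that is about as direct as the classical one.

\subsection{The prediction problem}\label{sec:problem}

Let $\bZ=(Z_1,\dots,Z_{n+1})$ be a time series with $Z_i=(X_i,Y_i)\in\mathcal{Z}$, in which only $Y_{n+1}$ is unobserved. A score function $s:\mathcal{Z}^{L+1}\to\R$ with memory $L\geq0$ assigns to time $i>L$ the score
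\[
S_i=s(Z_i;Z_{i-1},\dots,Z_{i-L}),
\]
for example the absolute error of a forecast of $Y_i$. In the \emph{pretrained} setting, $s$ is independent of $\bZ$, and we put $n_0=0$. In the \emph{split} setting, $s=\mathcal{A}(Z_1,\dots,Z_{n_0})$ for a training algorithm $\mathcal{A}$ and some $n_0\geq1$. In both settings we assume $n\geq n_0+L$ and write
\[
\bS=(S_{n_0+L+1},\dots,S_{n+1}),\qquad m=n-n_0-L+1.
\]
Thus $\bS$ lists $m-1$ calibration scores and then the test score.

Given $\alpha\in(0,1)$, let $\widehat q$ be the $\lceil(1-\alpha)m\rceil$-th smallest calibration score, or $+\infty$ if there are not that many. This is the usual empirical quantile at level $(1-\alpha)(1+\frac1{m-1})$. The prediction set is
\begin{equation}\label{eq:set}
\Ch=\left\{y: s\big((X_{n+1},y);Z_n,\dots,Z_{n-L+1}\big)\leq\widehat q\right\},
\end{equation}
and we want to bound its coverage probability $\PP{Y_{n+1}\in\Ch}$.

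\subsection{A motivating example}\label{sec:example}

Place ten scores around a circle. Let each one ignore the $\tau=2$ scores that follow it, and compute its own rank, from the top, among the eight that remain:
\[
\begin{array}{l|cccccccccc}
\text{score} & 3&1&4&\mathbf{7}&\mathbf{8}&\mathbf{9}&\mathbf{10}&2&6&5\\ \hline
\text{rank}  & 7&8&5&\mathbf{2}&\mathbf{1}&\mathbf{1}&\mathbf{1}&7&5&6
\end{array}
\]
Four scores find themselves in the top two. Could five do so? The lowest of the five would ignore at most two of the other four, so its rank would be at least three, a contradiction. In the same way, at most $a+\tau$ scores can ever find themselves in the top $a$. This observation is the whole source of the term $\tau/m$ in the coverage guarantee.

\subsection{Related work}

General accounts of conformal prediction are given by \citet{vovk2005} and \citet{angelopoulos2024}. We discuss only the work that bears on the theorem or on our proof.

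\paragraph{Coverage under temporal dependence.}
\citet{oliveira2024} used concentration inequalities to bound the coverage loss for $\beta$-mixing data, at a square-root rate. The switch coefficients and the rate $\tau/m$ are due to \citet{barber2026}, as are the statements of Theorems~\ref{thm:main}--\ref{thm:split} below; we cite their results by the numbering of the arXiv version. Theirs is the closest work, and it contains the only earlier proof of Theorem~\ref{thm:main} that we know of. Subsequently, \citet{jiang2026} used cyclic embeddings and a variant of the switch coefficients to analyze a modified jackknife, \citet{ramos2026} studied coverage through transported beta laws, and \citet{zhai2026a} proved coverage bounds under functional dependence. These papers concern other methods or other measures of dependence.

\paragraph{Counting arguments in predictive inference.}
Bounding the number of ``strange'' points deterministically and then taking an expectation is a standard device. It appears in the analysis of the jackknife+ \citep{barber2021}, and is combined with total variation bounds by \citet{barber2023}. For $\tau=0$, the count in Section~\ref{sec:example} is the familiar reason that rank-based p-values are valid; see \citet{harrison2012} for a weighted form. We borrow this device, and observe that it applies directly to the switched subvectors, even though each index is ranked within a different one.

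\subsection{Contributions and organization}

This paper makes two contributions.
\begin{itemize}
\item We prove the main theorem of \citet{barber2026} from the definitions, using one count and one chain of inequalities. The inequality we obtain also gives their other two coverage theorems, with no need to repeat the argument.
\item For trained scores and stationary $\beta$-mixing data, we replace their Proposition~3 and its two supporting lemmas by a one-step reduction to the pretrained setting, which improves a constant.
\end{itemize}
Section~\ref{sec:dependence} recalls the dependence coefficients. Section~\ref{sec:results} states the results and compares the proofs, and Section~\ref{sec:discussion} concludes. Appendix~\ref{app:proofs} contains the proofs; that of the main theorem lies entirely within Section~\ref{pf:main}.

\section{Measuring temporal dependence}\label{sec:dependence}

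We write $w_{i:j}=(w_i,\dots,w_j)$ and $[m]=\{1,\dots,m\}$. The total variation distance is $\dtv(U,V)=\sup_A|\PP{U\in A}-\PP{V\in A}|$. All sets and maps are assumed measurable.

\subsection{Switch coefficients}

\begin{definition}[\citealp{barber2026}]\label{def:switch}
For a vector $\bw$ of length $m$, an index $k\in[m]$ and a lag $\tau\in\{0,\dots,m-1\}$, set
\[
\begin{array}{lll}
\Delta^0_{k,\tau}(\bw)=(w_{1:m-\tau-k},\,w_{m-k+1:m}), &
\Delta^1_{k,\tau}(\bw)=(w_{k+\tau+1:m},\,w_{1:k}), & \text{if }k<m-\tau,\\[4pt]
\Delta^0_{k,\tau}(\bw)=w_{\tau+1:m}, &
\Delta^1_{k,\tau}(\bw)=w_{k-m+\tau+1:k}, & \text{if }k\geq m-\tau.
\end{array}
\]
The switch coefficients of a random vector $\bW$ of length $m$, and their average, are
\[
\Psi_{k,\tau}(\bW)=\dtv\big(\Delta^0_{k,\tau}(\bW),\Delta^1_{k,\tau}(\bW)\big),
\qquad
\bar\Psi_\tau(\bW)=\frac1m\sum_{k=1}^m\Psi_{k,\tau}(\bW).
\]
\end{definition}

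\noindent For the main theorem, all that matters is that each operation deletes $\tau$ entries, that $\Delta^0_{k,\tau}(\bw)$ ends in $w_m$, and that $\Delta^1_{k,\tau}(\bw)$ ends in $w_k$.

\subsection{Mixing coefficients}

The following notions are used only in Corollary~\ref{cor:mixing}. The series $\bZ$ is \emph{stationary} if any two runs of consecutive entries of equal length have the same law. With $\bZ'$ an independent copy of $\bZ$, its $\beta$-mixing coefficients are
\[
\beta(\tau)=\max_{1\leq i\leq n-\tau}\dtv\big((Z_{1:i},Z_{i+\tau+1:n+1}),\,(Z'_{1:i},Z_{i+\tau+1:n+1})\big),
\]
where an empty maximum is zero.

\section{Main results}\label{sec:results}

We first state the main theorem and explain how its proof simplifies. We then turn to the results that follow from the same inequality.

\subsection{Coverage with a pretrained score}

\begin{theorem}[{\citealp[Theorem 1]{barber2026}}]\label{thm:main}
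Let $\bZ\in\mathcal{Z}^{n+1}$ have any distribution, and let $s$ be a pretrained score function with memory $L$, where $0\leq L\leq n$. Then, with $m=n-L+1$, the set~\eqref{eq:set} satisfies
\[
\PP{Y_{n+1}\in\Ch}\geq1-\alpha-\min_{\tau\in\{0,\dots,m-1\}}\left\{\frac{\tau}{m}+\bar\Psi_\tau(\bS)\right\}.
\]
\end{theorem}

\noindent The proof is in Section~\ref{pf:main}. The scores may be tied, and the series need not be stationary.

For comparison, the original proof begins with a lemma that moves the test score inside the empirical quantile. It then uses a two-sided inequality between the quantiles of a vector and those of its subvectors. One side takes it from $\bS$ at level $1-\alpha$ to $\Delta^0_{k,\tau}(\bS)$ at level $1-\frac{\alpha m}{m-\tau}$. Total variation takes it on to $\Delta^1_{k,\tau}(\bS)$, and the other side brings it back to $\bS$ at level $1-\alpha-\frac\tau m$. Finally, it averages over $k$ and bounds the fraction of scores at or below this last quantile.

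We keep the total variation step and the sum over $k$, which correspond to the definition of $\bar\Psi_\tau$. Two changes remove the quantile lemmas and the shifts of level. First, we express miscoverage as a count: \emph{at most $\alpha m$ entries are as large as the last one}. This property survives deletion as it stands, so a single event serves for every vector in the proof. Second, we do not return from the subvectors to $\bS$. The argument of Section~\ref{sec:example} shows directly that at most $\alpha m+\tau$ of the vectors $\Delta^1_{k,\tau}(\bS)$ have the property.

\subsection{How much can the set overcover?}

The proof of Theorem~\ref{thm:main} establishes an inequality for arbitrary random vectors. Applying it to $-\bS$ bounds the coverage from above.

\begin{theorem}[{\citealp[Theorem 3]{barber2026}}]\label{thm:upper}
Under the hypotheses of Theorem~\ref{thm:main}, if the entries of $\bS$ are almost surely distinct, then
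\[
\PP{Y_{n+1}\in\Ch}\leq\frac{\lceil(1-\alpha)m\rceil}{m}+\min_{\tau\in\{0,\dots,m-1\}}\left\{\frac{\tau}{m}+\bar\Psi_\tau(\bS)\right\}.
\]
\end{theorem}

\noindent The proof is in Section~\ref{pf:upper}.

\subsection{Coverage with a trained score}

In the split setting, the earliest calibration points can depend strongly on the data used to fit $s$. Let $\bS^{(\tau_*)}$ denote $\bS$ without its first $\tau_*$ entries. These entries are dropped only in the analysis, and $\Ch$ still uses them.

\begin{theorem}[{\citealp[Theorem 4]{barber2026}}]\label{thm:split}
In the split setting, with $m=n-n_0-L+1$, for all integers $\tau,\tau_*\geq0$ such that $\tau+\tau_*\leq m-1$,
\[
\PP{Y_{n+1}\in\Ch}\geq1-\alpha-\frac{\tau+\alpha\tau_*}{m-\tau_*}-\bar\Psi_\tau\big(\bS^{(\tau_*)}\big).
\]
\end{theorem}

\noindent The proof is in Section~\ref{pf:split}.

\subsection{Coverage under mixing}

\begin{corollary}\label{cor:mixing}
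Suppose that $\bZ$ is stationary, and let $\tau,\tau_*\geq0$ be integers.
\begin{enumerate}
\item[(a)] In the pretrained setting, if $\tau+L\leq m-1$, then
\[
\PP{Y_{n+1}\in\Ch}\geq1-\alpha-\frac{\tau+L}{m}-2\beta(\tau).
\]
\item[(b)] In the split setting, if $\tau+\tau_*+L\leq m-1$, then
\[
\PP{Y_{n+1}\in\Ch}\geq1-\alpha-\frac{\tau+\alpha\tau_*+L}{m-\tau_*}-2\beta(\tau)-\beta(\tau_*).
\]
\end{enumerate}
\end{corollary}

\noindent The proof is in Section~\ref{pf:mixing}. Part (a) is the mixing bound in Corollary~1 of \citet{barber2026}. Part (b) is their Corollary~2 with $\beta(\tau_*)$ in place of $2\beta(\tau_*)$. They separate the training data from each of the two switched subvectors, whereas we separate it once, before any switching.

\section{Discussion}\label{sec:discussion}

The coverage guarantee for time series has the same explanation as the guarantee for exchangeable data: few scores can rank near the top at once. Letting each score ignore $\tau$ others makes room for at most $\tau$ more, and the switch coefficients are the price of letting each index stand in for the test point.

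The proof uses total variation only to compare the probabilities of one event, which depends on a single rank. This may be useful where the switch coefficients are too large to be informative, as for the Bernoulli autoregression considered by \citet{zhai2026b}. It would be interesting to bound the difference of these two probabilities directly for such processes.

\begin{thebibliography}{13}

\bibitem[Angelopoulos et~al.(2024)Angelopoulos, Barber, and Bates]{angelopoulos2024}
A.~N. Angelopoulos, R.~F. Barber, and S.~Bates.
\newblock Theoretical foundations of conformal prediction.
\newblock arXiv:2411.11824, 2024.

\bibitem[Barber and Pananjady(2026)]{barber2026}
R.~F. Barber and A.~Pananjady.
\newblock Predictive inference for time series: why is split conformal effective despite temporal dependence?
\newblock In \emph{Algorithmic Learning Theory}, PMLR 313:1--24, 2026. arXiv:2510.02471.

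\bibitem[Barber et~al.(2021)Barber, Cand{\`e}s, Ramdas, and Tibshirani]{barber2021}
R.~F. Barber, E.~J. Cand{\`e}s, A.~Ramdas, and R.~J. Tibshirani.
\newblock Predictive inference with the jackknife+.
\newblock \emph{The Annals of Statistics}, 49(1):486--507, 2021.

\bibitem[Barber et~al.(2023)Barber, Cand{\`e}s, Ramdas, and Tibshirani]{barber2023}
R.~F. Barber, E.~J. Cand{\`e}s, A.~Ramdas, and R.~J. Tibshirani.
\newblock Conformal prediction beyond exchangeability.
\newblock \emph{The Annals of Statistics}, 51(2):816--845, 2023.

\bibitem[Harrison(2012)]{harrison2012}
M.~T. Harrison.
\newblock Conservative hypothesis tests and confidence intervals using importance sampling.
\newblock \emph{Biometrika}, 99(1):57--69, 2012.

\bibitem[Jiang et~al.(2026)Jiang, Barber, Pananjady, and Xie]{jiang2026}
H.~Jiang, R.~F. Barber, A.~Pananjady, and Y.~Xie.
\newblock Leave a window out: Modifying the jackknife for predictive inference in time series.
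\newblock arXiv:2605.30292, 2026.

\bibitem[Oliveira et~al.(2024)Oliveira, Orenstein, Ramos, and Romano]{oliveira2024}
R.~I. Oliveira, P.~Orenstein, T.~Ramos, and J.~V. Romano.
\newblock Split conformal prediction and non-exchangeable data.
\newblock \emph{Journal of Machine Learning Research}, 25(225):1--38, 2024.

\bibitem[Papadopoulos et~al.(2002)Papadopoulos, Proedrou, Vovk, and Gammerman]{papadopoulos2002}
H.~Papadopoulos, K.~Proedrou, V.~Vovk, and A.~Gammerman.
\newblock Inductive confidence machines for regression.
\newblock In \emph{European Conference on Machine Learning}, pages 345--356, 2002.

\bibitem[Ramos et~al.(2026)Ramos, Graziadei, and Cabezas]{ramos2026}
T.~R. Ramos, H.~Graziadei, and L.~M.~C. Cabezas.
\newblock Conformal prediction via transported beta laws.
\newblock arXiv:2605.19024, 2026.

\bibitem[Vovk et~al.(2005)Vovk, Gammerman, and Shafer]{vovk2005}
V.~Vovk, A.~Gammerman, and G.~Shafer.
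\newblock \emph{Algorithmic Learning in a Random World}.
\newblock Springer, 2005.

\bibitem[Yu(1994)]{yu1994}
B.~Yu.
\newblock Rates of convergence for empirical processes of stationary mixing sequences.
\newblock \emph{The Annals of Probability}, 22(1):94--116, 1994.

\bibitem[Zhai et~al.(2026a)Zhai, Cheng, and Wu]{zhai2026a}
P.~S. Zhai, M.~Cheng, and W.~B. Wu.
\newblock Conformal coverage of time series: Validity and inference.
\newblock arXiv:2609.33868, 2026a.

\bibitem[Zhai et~al.(2026b)Zhai, Cheng, and Wu]{zhai2026b}
P.~S. Zhai, M.~Cheng, and W.~B. Wu.
\newblock Valid and efficient split conformal regression for time series.
\newblock arXiv:2609.33866, 2026b.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

The three theorems are proved in order, followed by the corollary. For a real vector $v=(v_1,\dots,v_\ell)$ of any length, let
\[
r(v)=\#\{j\in[\ell]:v_j\geq v_\ell\}
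\]
be the rank, from the top, of its last entry.

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

By the definition of $\widehat q$, coverage fails exactly when at least $(1-\alpha)m$ entries of $\bS$ lie strictly below $S_{n+1}$, that is, when $r(\bS)\leq\alpha m$. So it suffices to show that, for every random vector $\bW\in\R^m$, real $a\geq0$ and $\tau\in\{0,\dots,m-1\}$,
\begin{equation}\label{eq:rank}
\PP{r(\bW)\leq a}\leq\frac{a+\tau}{m}+\bar\Psi_\tau(\bW).
\end{equation}

Let $B=\{k\in[m]:r(\Delta^1_{k,\tau}(\bW))\leq a\}$. If $B$ is nonempty, take $k\in B$ with $W_k$ smallest. Every $j\in B$ has $W_j\geq W_k$, so it is either one of the $\tau$ indices deleted by $\Delta^1_{k,\tau}$ or one of the at most $a$ indices counted by $r(\Delta^1_{k,\tau}(\bW))$. Hence $|B|\leq a+\tau$ always.

Deleting entries other than the last cannot increase $r$, so for each $k\in[m]$,
\[
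\PP{r(\bW)\leq a}\;\leq\;\PP{r\big(\Delta^0_{k,\tau}(\bW)\big)\leq a}\;\leq\;\PP{k\in B}+\Psi_{k,\tau}(\bW),
\]
where the second step is the definition of total variation. Averaging over $k$ gives~\eqref{eq:rank}, since $\sum_k\PP{k\in B}=\mathbb{E}|B|\leq a+\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}

When the scores are distinct, exactly $r(-\bS)-1$ of them lie strictly below $S_{n+1}$, so coverage holds if and only if $r(-\bS)\leq\lceil(1-\alpha)m\rceil$. Apply~\eqref{eq:rank} with $\bW=-\bS$ and $a=\lceil(1-\alpha)m\rceil$. Negation preserves total variation distance, so $\bar\Psi_\tau(-\bS)=\bar\Psi_\tau(\bS)$. \qed

\subsection{Proof of Theorem~\ref{thm:split}}\label{pf:split}

If coverage fails, then $r(\bS^{(\tau_*)})\leq r(\bS)\leq\alpha m$. Apply~\eqref{eq:rank} with $a=\alpha m$ to the vector $\bS^{(\tau_*)}$, whose length is $m-\tau_*$, and use $\frac{\alpha m+\tau}{m-\tau_*}=\alpha+\frac{\tau+\alpha\tau_*}{m-\tau_*}$. \qed

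\subsection{Proof of Corollary~\ref{cor:mixing}}\label{pf:mixing}

First let $s$ be a fixed function, let $\bW$ be a run of $M$ consecutive scores, and suppose that $t=\tau+L\leq M-1$. We bound $\Psi_{k,t}(\bW)$ by the argument of \citet[Proposition~1]{barber2026}, applied to the scores. By stationarity, all runs of $j$ consecutive scores have a common law $P_j$.

If $k\geq M-t$, then $\Delta^0_{k,t}(\bW)$ and $\Delta^1_{k,t}(\bW)$ both have law $P_{M-t}$, so $\Psi_{k,t}(\bW)=0$. Otherwise, each of them lists a run of length $M-t-k$ and then a run of length $k$, and these two runs are separated in time by $t$ scores. If the earlier run ends at time $i$, it is a function of $Z_{1:i}$, while the later run is a function of $Z_{i+\tau+1:n+1}$. Applying a function cannot increase total variation distance, so both subvectors have laws within $\beta(\tau)$ of $P_{M-t-k}\otimes P_k$. Thus $\Psi_{k,t}(\bW)\leq2\beta(\tau)$ for all $k$, and~\eqref{eq:rank} at lag $t$ gives
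\begin{equation}\label{eq:mixing}
\PP{r(\bW)\leq\alpha m}\leq\frac{\alpha m+\tau+L}{M}+2\beta(\tau).
\end{equation}
Part (a) is the case $\bW=\bS$ and $M=m$, after conditioning on $s$ if it is random.

For part (b), note that $\bS^{(\tau_*)}$ is a function of the pair $(Z_{1:n_0},Z_{n_0+\tau_*+1:n+1})$. Following the usual decoupling step for mixing sequences \citep{yu1994,oliveira2024}, let $\bW$ be the same function of $(Z'_{1:n_0},Z_{n_0+\tau_*+1:n+1})$, so that $\dtv(\bS^{(\tau_*)},\bW)\leq\beta(\tau_*)$. Conditionally on $\bZ'$, the vector $\bW$ is a run of $M=m-\tau_*$ scores of $\bZ$ under the fixed function $\mathcal{A}(Z'_{1:n_0})$, so~\eqref{eq:mixing} applies to it. Therefore
\[
\PP{Y_{n+1}\notin\Ch}\leq\PP{r\big(\bS^{(\tau_*)}\big)\leq\alpha m}
\leq\frac{\alpha m+\tau+L}{m-\tau_*}+2\beta(\tau)+\beta(\tau_*).
\]
The fraction equals $\alpha+\frac{\tau+\alpha\tau_*+L}{m-\tau_*}$, which proves (b). \qed

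\end{document}
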